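# When do second-order statistics determine the data rate of dirty paper coding?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergel, Yellin and Shamai bounded the rate of dirty paper coding from below by second-order statistics, allowing the noise to depend on the signal known to the transmitter. We ask when this bound is the capacity, and whether such statistics also limit the rate from above. We consider memoryless channels with a fixed gain, an average power constraint, and noise that may depend on the known signal but not on the input. Suppose that a Gaussian interference has less than one third of the power of the independent Gaussian receiver noise. We show that any knowledge of it at the transmitter raises the capacity by at most an explicit constant times the variance that this knowledge explains. Knowledge that explains no variance is then worthless, even though it would help at the receiver. This can fail once the interference is stronger than the noise. For general distributions of finite variance, we give a necessary and sufficient condition for the lower bound to be exact, which does not involve the transmit power. Exactness allows at most 1.21 bits of mutual information between the known signal and the residual noise.

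## I. Introduction

A transmitter rarely knows exactly the interference that reaches its receiver. It may hold a quantized copy, or know the interfering symbols but not the gain with which they arrive. Costa's dirty paper coding (DPC) [2] cancels the known part. What remains acts as noise, and this noise usually depends on what the transmitter knows.

Bergel, Yellin and Shamai [1] showed that DPC tolerates such dependence. Their rate is the capacity of a Gaussian channel whose noise variance is the error of the linear estimate of the total disturbance. However, the transmitter may also know the magnitude or the shape of the remaining noise, and second-order statistics do not see this knowledge. It is therefore natural to ask whether their bound can be exact when the noise is dependent, and how much the unseen knowledge can be worth.

We present two answers. The first is a converse in terms of second-order statistics. It applies to Gaussian interference in independent Gaussian noise, at an interference-to-noise ratio (INR) below 1/3, and to every form of side information. In particular, if the side information leaves the conditional mean of the interference unchanged, then ignoring it is optimal. We show that this conclusion fails in general for INR above 1. We do not determine the exact threshold between 1/3 and 1.

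The second answer characterizes all the cases of equality, for finite variances and noise that does not depend on the input. Besides Costa's case there is exactly one other family, and the dependence allowed in it is bounded by a universal constant.

Section II describes the model and the related literature. The results are stated in Section III and proved in Section IV, and Section V concludes.

## II. System model & previous works

We consider the channel of [1] with unit gain,
$$Y=X+Z+N. \tag{1}$$
The pairs $(Z_i,N_i)$ are iid, with zero means and finite positive variances, and $N$ may depend arbitrarily on $Z$. The codeword $X^n$ is a function of the message $W$ and of $Z^n$, and satisfies $E|X^n|^2\le nP$ with $P>0$. The receiver sees only $Y^n$. The capacity is denoted by $C$.

Let $V=Z+N$ be the total disturbance, with variance $\sigma_V^2$. Every joint law of $(Z,V)$ arises in this way, so $Z$ can represent any partial knowledge of $V$. The residual noise and its variance are
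$$\tilde N=V-\lambda Z,\qquad \sigma^2=E\tilde N^2,\qquad\text{where }\lambda=E[VZ]/E[Z^2].$$
We assume $\sigma^2>0$. Logarithms are natural, $D$ is relative entropy, $\gamma_t$ is the law or density of $\mathcal N(0,t)$, and
$$R(t)=\tfrac12\ln(1+P/t).$$

### A. Previous works

By the Gel'fand–Pinsker theorem [3], used as in [1], the rate
$$I(U;Y)-I(U;Z) \tag{2}$$
is achievable whenever $(U,X)-Z-V$ is a Markov chain, $EX^2\le P$ and $I(U;Z)<\infty$. For (1), Theorem 1 of [1] reads
$$C\ge R(\sigma^2). \tag{3}$$
Taking $E[V|Z]$ as the known interference gives the refinement
$$C\ge R\big(E\operatorname{Var}(V|Z)\big). \tag{4}$$
Equality holds in (3) when $\tilde N$ is Gaussian and independent of $Z$ [2], [4]. This includes noisy Gaussian observations of Gaussian interference [6]. Cohen and Lapidoth [5] asked a different question: for which independent noises does known interference cause no loss?

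For Gaussian $V$, revealing $Z$ to the receiver gives the general converse
$$C\le R(\sigma_V^2)+I(Z;V). \tag{5}$$
A suitably designed description of Gaussian noise is indeed worth its full rate to the transmitter [7]. But (5) exceeds $R(\sigma_V^2)$ for every informative $Z$. Finer converses are known for interference with an uncertain gain or phase [8], [9]. For example, [9] finds the capacity within a constant gap for particular phase distributions, when the receiver knows the phase. We know of no converse that covers arbitrary side information and whose excess over $R(\sigma_V^2)$ vanishes with the explained variance.

## III. Main results

**Theorem 1.** *Let $V=S+G$, where $S\sim\mathcal N(0,Q)$, and $G\sim\mathcal N(0,\sigma_G^2)$ is independent of $(S,Z)$. The joint law of $(S,Z)$ is otherwise arbitrary. Let $\mu=E\big[(E[S|Z])^2\big]$. If $3Q<\sigma_G^2$, then*
$$R(\sigma_V^2-\mu)\;\le\; C\;\le\; R(\sigma_V^2)+\left(1+\sqrt{\frac{2\sigma_V^2}{P+\sigma_V^2}}\right)^{2}\frac{\mu}{2(\sigma_G^2-3Q)} . \tag{6}$$
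*If $\mu=0$, then $C=R(\sigma_V^2)$ also when $3Q=\sigma_G^2$.*

*Proof:* See Section IV-B.

Since $R$ is convex and $(1+\sqrt2)^2<6$, the theorem gives
$$\frac{P\,\mu}{2\sigma_V^2(P+\sigma_V^2)}\;\le\; C-R(\sigma_V^2)\;\le\;\frac{3\mu}{\sigma_G^2-3Q}. \tag{7}$$
Thus a single second moment determines the value of the side information, up to a factor that depends only on the powers. As $P\to\infty$, the ratio between the upper bound on this value in (6) and the lower bound in (7) tends to $\sigma_V^2/(\sigma_G^2-3Q)$, which is close to 1 for weak interference.

The converse does not use memorylessness of the side information. It holds for any description of the whole block $S^n$ that is independent of $(W,G^n)$ and explains a variance of at most $n\mu$.

**Corollary 1 (Worthless side information).** *In the model of Theorem 1, let $E[S|Z]=0$ and $3Q\le\sigma_G^2$. Then (3) holds with equality, and a code that ignores $Z$ achieves the capacity. If $S$ and $Z$ are dependent, revealing $Z$ to the receiver strictly increases the capacity.*

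*Proof:* Here $\lambda=0$ and $\sigma^2=\sigma_V^2$, so the first claim is Theorem 1. For the second, take an independent $X\sim\gamma_P$, and let $\xi=X-PY/(P+\sigma^2)$. Then
$$I(X;Y|Z)\ge h(X)-h(\xi|Z)=R(\sigma^2)+I(\xi;Z).$$
The variable $\xi$ is a nonzero multiple of $S$ plus an independent Gaussian variable, whose characteristic function has no zeros. Hence $I(\xi;Z)>0$. ∎

No symmetry is required. For instance, $Z$ may be the output of any quantizer of $S$ whose cells all have centroid zero. Gaussian noise independent of $Z$ is therefore not the only worst noise for DPC. The next theorem describes all the noises for which (3) is exact.

**Theorem 2.** *For the channel (1), $C=R(\sigma^2)$ if and only if at least one of the following holds.*

*(a) $\tilde N$ is Gaussian and independent of $Z$.*

*(b) $V$ is Gaussian, $E[V|Z]=0$, and*
$$D(P_{X'+V'}\|P_V)\le D(P_{Z'}\|P_Z)+\frac{E[X'^2]}{2\sigma^2} \tag{8}$$
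*for every pair $(X',Z')$ that makes the right side finite. Here $V'$ is drawn from $P_{V|Z}(\cdot|Z')$, conditionally independently of $X'$.*

*In particular, equality at one power implies equality at all powers. Moreover, equality implies*
$$I(Z;\tilde N)\le \ln(2\pi/e)<1.21\text{ bits}. \tag{9}$$

*Proof:* See Section IV-C.

Condition (8) says that a shift chosen with knowledge of $Z$ moves the Gaussian law of $V$, in relative entropy, no further than a constant shift of equal energy, once any bias in $Z$ is paid for. Corollary 1 shows that family (b) contains many dependent noises. By (5) and (9), none of them lets an informed receiver gain more than 1.21 bits.

The following example shows that a restriction on the INR is needed in Theorem 1.

**Proposition 1.** *In the model of Theorem 1, let $Z\sim\mathcal N(0,Q)$ and $S=\epsilon Z$, where $\epsilon$ is an independent fair sign unknown at both ends. Then $\mu=0$, and $C=R(\sigma_V^2)$ if and only if $Q\le\sigma_G^2$.*

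*Proof:* See Section IV-D.

Theorem 1 rests on the following entropy inequality for dependent vectors.

**Lemma 1.** *Let $A,B\in\mathbb R^n$, where $(A,B)$ is the sum of a vector with finite second moments and an independent nondegenerate Gaussian vector. Assume that $B\sim\mathcal N(0,\frac12I)$. Let $A_t=A+\sqrt t\,G'$ with $G'$ standard Gaussian and independent, and let $\rho_t=-\nabla\ln f_{A_t}(A_t)$. Then*
$$h(A+B)\ge\frac{h(A)+h(B)+n\ln2}{2}-I(A;B)+\int_0^\infty\frac{E[B\cdot\rho_t]}{1+2t}\,dt. \tag{10}$$

*Proof:* See Section IV-A.

The lemma follows the arguments of Takano [10] and Johnson [11], keeping the correlation of the scores as a remainder. A general quantitative inequality of this kind is given in [12]. The new step is its use in a converse. After the receiver noise is split between $A$ and $B$, the remainder is controlled by $\mu$. The penalty $I(A;B)$ is then outweighed by the entropy that the transmitter adds to $A$ in order to create the dependence.

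## IV. Proofs

### A. Proof of Lemma 1

Let $B_t=B+\sqrt t\,G''$, with $G''$ another independent standard Gaussian vector, and define
$$F(t)=h(A_t+B_t)+\tfrac12h(A_t)+\tfrac12h(B_t)-h(A_t,B_t).$$
The second moments are finite, so each entropy differs by $o(1)$ from that of the added noise as $t\to\infty$. Hence $F(\infty)=\frac n2\ln 2$.

By the score of a vector we mean minus the gradient of its log-density, evaluated at that vector. Let $(\rho^{(1)},\rho^{(2)})$ be the score of $(A_t,B_t)$. The marginal scores are $\rho_t$ and $\rho'_t=2B_t/(1+2t)$. Put $J=E|\rho_t|^2+E|\rho_t'|^2$. Integrating the gradient of the joint density gives
$$E[\rho^{(1)}|A_t]=\rho_t,\qquad E[\rho^{(2)}|B_t]=\rho'_t,\qquad E[\rho^{(1)}|B_t]=E[\rho^{(2)}|A_t]=0.$$
It also shows that the score of $A_t+B_t$ is the conditional mean of $(\rho^{(1)}+\rho^{(2)})/2$ given $A_t+B_t$. De Bruijn's identity [15] and Jensen's inequality now yield
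$$F'(t)\le\tfrac14E|\rho^{(1)}+\rho^{(2)}|^2+\tfrac14J-\tfrac12E\big[|\rho^{(1)}|^2+|\rho^{(2)}|^2\big]=\tfrac14\big(J-E|\rho^{(1)}-\rho^{(2)}|^2\big).$$
The conditional means above give $E[(\rho^{(1)}-\rho^{(2)})\cdot(\rho_t-\rho'_t)]=J$. Therefore
$$E|\rho^{(1)}-\rho^{(2)}|^2\ge 2J-E|\rho_t-\rho'_t|^2=J+2E[\rho_t\cdot\rho'_t],$$
and so $F'(t)\le-E[B\cdot\rho_t]/(1+2t)$. This bound is integrable because $E|\rho_t|^2\le n/t$. Integrating over $t$ gives (10). ∎

### B. Proof of Theorem 1

The lower bound is (4). For the converse, scale so that $\sigma_V^2=1$, and put
$$\kappa=\sigma_G^2-3Q=1-4Q\ge0,\qquad p=P+1 .$$
Fix a code and omit the superscripts on $n$-vectors. Let $M=E[S|Z]$, so that $E|M|^2=n\mu$. Split $G=G_1+G_2$ into independent white Gaussian vectors with variances $\frac12$ and $\frac12-Q$ per coordinate, and set
$$A=X+G_1,\qquad B=S+G_2,\qquad \Lambda=I(X;A|W)<\infty .$$
Then $Y=A+B$ and $E[B|Z,W,G_1]=M$.

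*Step 1: a lower bound on $h(Y|W)$.* Condition on $W=w$ and write $\Lambda_w=I(X;A|W=w)$. The message is independent of $(Z,S)$, so we still have $B\sim\mathcal N(0,\frac12I)$. We bound the three terms on the right of (10).

The first term equals $\frac n2\ln(2\pi e)+\Lambda_w/2$, because $h(A)=h(G_1)+\Lambda_w$.

For the second, apply the conditional entropy power inequality to $S+G_2$ given $A$, and then the convexity of the exponential:
$$e^{-2I(A;B)/n}\ge 2Q\,e^{-2I(A;S)/n}+1-2Q\ge e^{-4Q\,I(A;S)/n}.$$
Since $A-X-S$ is a Markov chain, we obtain $I(A;B)\le2Q\Lambda_w$.

For the third, note that $A_t$ is $X$ plus independent Gaussian noise of variance $s=t+\frac12$. Hence $\rho_t=(A_t-E[X|A_t])/s$. Let $\zeta_s=X-E[X|A_t]$. The vector $B$ is independent of $A_t-X$, so $E[B\cdot\rho_t]=E[M\cdot\zeta_s]/s$. The third term is therefore
$$\int_{1/2}^\infty E[M\cdot\zeta_s]\,\frac{ds}{2s^2}.$$
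The measure $ds/(2s^2)$ has total mass one on this interval. The I-MMSE formula [14], written in terms of the noise variance, states that
$$\Lambda_w=\int_{1/2}^\infty E|\zeta_s|^2\,\frac{ds}{2s^2}.$$
By Cauchy–Schwarz, the third term is at least $-\sqrt{n\mu\Lambda_w}$.

Adding the three bounds and averaging over $w$, with Jensen's inequality for the square root, gives
$$h(Y|W)\ge\frac n2\ln(2\pi e)+\frac{\kappa\Lambda}{2}-\sqrt{n\mu\Lambda}. \tag{11}$$

*Step 2: an upper bound on $h(Y)$.* We now remove the conditioning on $W$. Let $d=D(P_Y\|\gamma_p^{\otimes n})$, which is finite. Since $E|Y|^2\le np+2E[X\cdot M]$, we have
$$h(Y)\le\frac n2\ln(2\pi ep)+\frac{E[X\cdot M]}{p}-d. \tag{12}$$
To bound the correlation, draw $\tilde Y$ from $P_{Y|A}(\cdot|A)$, conditionally independently of everything else given $A$. Then $\tilde Y$ has the law of $Y$, and $E[\tilde Y|A]=A+E[M|A]$. Thus
$$E[\tilde Y\cdot M]=E[X\cdot M]+E\big|E[M|A]\big|^2\ge E[X\cdot M].$$
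Since $W$ is independent of $Z$, we also have
$$I(Z;\tilde Y)\le I(Z;A)\le I(Z;A|W)\le\Lambda .$$
A law with mean $m$ has relative entropy at least $|m|^2/(2p)$ with respect to $\gamma_p^{\otimes n}$. Applying this to the conditional laws of $\tilde Y$ given $Z$,
$$\frac{E\big|E[\tilde Y|Z]\big|^2}{2p}\le I(Z;\tilde Y)+d\le\Lambda+d.$$
As $M$ is a function of $Z$, Cauchy–Schwarz gives
$$E[X\cdot M]\le\sqrt{2pn\mu(\Lambda+d)}. \tag{13}$$

*Step 3: the rate.* Let $K=\Lambda+d$ and $c=1+\sqrt{2/p}$. Combining (11)–(13) and using $\kappa\le1$,
$$I(W;Y)-nR(1)\le c\sqrt{n\mu K}-\frac{\kappa K}{2}.$$
If $\mu=0$, the right side is nonpositive. If $\kappa>0$, its maximum over $K\ge0$ is $nc^2\mu/(2\kappa)$. Fano's inequality and rescaling complete the proof. ∎

### C. Proof of Theorem 2

*Sufficiency.* In case (a), reveal $Z$ to the receiver.

In case (b), we have $\tilde N=V$. Fix a code and a message, and define
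$$d_i=D\big(P_{Y^i,Z_{i+1}^n}\,\big\|\,P_V^{\otimes i}\times P_Z^{\otimes(n-i)}\big),\qquad U_i=(Y^{i-1},Z_{i+1}^n).$$
Then $d_0=0$. By the chain rule, $d_i$ and $d_{i-1}$ share the term that belongs to $U_i$. Their remaining terms are the averages of $D(P_{Y_i|U_i}\|P_V)$ and $D(P_{Z_i|U_i}\|P_Z)$, respectively. Given $(U_i,X_i,Z_i)$, the variable $V_i$ has law $P_{V|Z}(\cdot|Z_i)$. So (8) applies conditionally on $U_i$, and by induction
$$d_n\le E|X^n|^2/(2\sigma^2).$$
Since $E[X_iV_i]=0$, this is equivalent to $h(Y^n|W=w)\ge h(V^n)$. Together with $E|Y^n|^2\le n(P+\sigma^2)$, it gives $I(W;Y^n)\le nR(\sigma^2)$.

*Necessity of the distributional conditions.* Assume that $C=R(\sigma^2)$. Let $M=E[V|Z]$ and $s^2=E(V-M)^2\le\sigma^2$. We have $s>0$, since otherwise $C=\infty$. Following [1], take an independent $X\sim\gamma_P$, and set
$$\beta=\frac{P}{P+s^2},\qquad U=X+\beta M,\qquad \xi=U-\beta Y=(1-\beta)X-\beta(V-M).$$
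The variance of $\xi$ is $\beta s^2$, and the rate (2) equals
$$h(X)-h(\xi|Y)=R(s^2)+D(P_\xi\|\gamma_{\beta s^2})+I(\xi;Y).$$
It follows that $s=\sigma$, so $M=\lambda Z$ and $V-M=\tilde N$. It also follows that $\xi$ is Gaussian and independent of $Y$.

Let $\chi$ be the joint characteristic function of $(M,\tilde N)$. Computing $Ee^{i(r\xi+tY)}$ in two ways gives
$$e^{-P((1-\beta)r+t)^2/2}\,\chi(t,t-\beta r)=e^{-\beta\sigma^2r^2/2}\,Ee^{itY}.$$
Using $P(1-\beta)=\beta\sigma^2$, this becomes
$$\chi(t,u)=e^{(P+\sigma^2)t^2/2}\,Ee^{itY}\cdot e^{-\sigma^2u^2/2}\qquad\text{for all }t,u.$$
Thus $\tilde N$ is Gaussian and independent of $\lambda Z$. If $\lambda\ne0$, this is case (a). If $\lambda=0$, then $V$ is Gaussian and $E[V|Z]=0$, and it remains to prove (8).

*Necessity of (8).* By time sharing, the capacity is a concave function of the power. It lies above the differentiable function in (3) and touches it at $P$. A supporting line at $P$ must therefore be the tangent of that function, so
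$$C(P+\delta)\le R(\sigma^2)+\frac{\delta}{2(P+\sigma^2)}\qquad(\delta\ge0). \tag{14}$$

Suppose first that $g=dP_{Z'}/dP_Z$ is bounded, and let $\varepsilon$ be small. The transmitter draws $T\in\{0,1\}$ with $\Pr(T=1|Z)=\varepsilon g(Z)$. When $T=1$, it also draws $X'$ from $P_{X'|Z'}(\cdot|Z)$. With an independent $X_0\sim\gamma_P$, take
$$X=X_0+TX',\qquad U=(T,X_0).$$
The power is $P+\delta$, where $\delta=\varepsilon E[X'^2]$. Given $T=1$, the pair $(Z,V)$ has the law of $(Z',V')$. We evaluate the terms of (2).

First, the density of $P_{Z|T=0}$ with respect to $P_Z$ is $1+O(\varepsilon)$ uniformly. Hence
$$I(U;Z)=\varepsilon D(P_{Z'}\|P_Z)+O(\varepsilon^2).$$

Second, bound $h(V|T=0)$ by the cross entropy with respect to $\gamma_{\sigma^2}$. Using $E[X'V']=0$, we get
$$\begin{aligned}h(Y|U)&\le h(V)+\varepsilon\big(h(X'+V')+E\ln\gamma_{\sigma^2}(V')\big)\\&=h(V)+\varepsilon\Big(\frac{E[X'^2]}{2\sigma^2}-D(P_{X'+V'}\|P_V)\Big).\end{aligned}$$

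Third, let $\gamma=\gamma_{P+\sigma^2}$. Then
$$P_Y=\gamma+\varepsilon(P_{X_0+X'+V'}-P_{X_0+V'})=(1+\varepsilon k)\gamma$$
for a function $k$ that does not depend on $\varepsilon$. So $D(P_Y\|\gamma)=\int\psi(\varepsilon k)\,d\gamma$, where $\psi(x)=(1+x)\ln(1+x)-x$. This integral is finite, because $EY^2<\infty$ and $h(Y)\ge h(X_0)$. By convexity, $\psi(\varepsilon k)/\varepsilon$ decreases to zero as $\varepsilon\downarrow0$. Dominated convergence gives $D(P_Y\|\gamma)=o(\varepsilon)$, and hence
$$h(Y)=h(V)+R(\sigma^2)+\frac{\delta}{2(P+\sigma^2)}-o(\varepsilon).$$

The rate (2) thus exceeds the right side of (14) by at least $\varepsilon\Delta-o(\varepsilon)$, where $\Delta$ is the left side of (8) minus its right side. Therefore $\Delta\le0$.

For unbounded $g$, condition $(X',Z')$ on the event $g(Z')\le L$ and let $L\to\infty$. The right side of (8) converges, and the left side is lower semicontinuous. This proves (8).

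*Proof of (9).* Case (a) is trivial. In case (b), scale so that $\sigma=1$. Let $f$ be bounded, with bounded first and second derivatives, and let $k(Z)=E[f'(V)|Z]$. Apply (8) with $Z'=Z$ and $X'=\varepsilon k(Z)$. The variational formula for relative entropy, with test function $\varepsilon f$, gives
$$\varepsilon Ef\big(V+\varepsilon k(Z)\big)-\ln Ee^{\varepsilon f(V)}\le\tfrac12\varepsilon^2E\,k(Z)^2.$$
The left side equals $\varepsilon^2\big(Ek(Z)^2-\frac12\operatorname{Var}f(V)\big)+O(\varepsilon^3)$. Hence
$$E\,k(Z)^2\le\operatorname{Var}f(V). \tag{15}$$

Let $V_\tau=V+\sqrt\tau\,G'$, with $G'$ standard Gaussian and independent. Denote its density by $q$, its distribution function by $\Phi$, and its conditional density by $q(y|Z)$. For fixed $y$, choose $f(v)=\Pr(v+\sqrt\tau\,G'>y)$. Then $k(Z)=q(y|Z)$ and $f(V)=\Pr(V_\tau>y|V)$, so (15) yields
$$E\,q(y|Z)^2\le\Phi(y)(1-\Phi(y)).$$
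By Jensen's inequality,
$$I(Z;V_\tau)\le\int q(y)\ln\frac{E\,q(y|Z)^2}{q(y)^2}\,dy\le\int_0^1\ln\big(u(1-u)\big)\,du+2h(V_\tau)=\ln\frac{2\pi(1+\tau)}{e}.$$
Letting $\tau\downarrow0$ and using the lower semicontinuity of mutual information proves (9). ∎

### D. Proof of Proposition 1

For $Q\le\sigma_G^2$ we use the sum-and-difference argument of [8], [9]; see also [13]. Define $A$ and $B$ as in Section IV-B, with $\sigma_V^2=1$. This is possible because $Q\le\frac12$. Given the message, $(A,B)$ and $(A,-B)$ have the same law. Therefore, conditionally on each message,
$$2h(Y^n)\ge h(A+B,A-B)=h(A,B)+n\ln2\ge h(G_1)+h(B)+n\ln2=2h(V^n).$$
The converse follows as in the sufficiency part of Theorem 2.

Now scale so that $\sigma_G=1$, and let $Q>1$. Condition (a) fails, because $E[V^2|Z]=Z^2+1$. Condition (8) with $Z'=Z$ states that $h(X'+V)\ge h(V)$, and we show that this fails too.

Let $\mathcal E=\{L\le|Z|\le L+1\}$ and $\eta=\Pr(\mathcal E)$, so that $\ln(1/\eta)=L^2/(2Q)+O(L)$ as $L\to\infty$. Take $X'=L\mathbf 1_{\mathcal E}$ and
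$$q(y)=(1-\eta)\gamma_{1+Q}(y)+\eta\,\gamma_{1+Q}(y-2L).$$
We compare $E[-\ln q(X'+V)]$, which is an upper bound on $h(X'+V)$, with $h(V)=E[-\ln\gamma_{1+Q}(V)]$.

Outside $\mathcal E$, the first expectation exceeds the second by at most $\eta$. On $\mathcal E$, the sum $X'+V$ lies within $1+|G|$ of $0$ or of $2L$, according to the fair sign of $\epsilon Z$. So $\mathcal E$ contributes at most $\eta\big(\frac12\ln(1/\eta)+O(1)\big)$ to the first expectation. It contributes at least $\eta L^2/(2(1+Q))$ to the second. Hence
$$h(X'+V)-h(V)\le\eta\left(\frac{L^2}{4Q}-\frac{L^2}{2(1+Q)}+O(L)\right).$$
Since $Q>1$, this is negative for large $L$. By Theorem 2, $C>R(\sigma_V^2)$ at every power. ∎

## V. Conclusions

For Gaussian interference in independent Gaussian noise, at an INR below 1/3, any knowledge of the interference at the transmitter is worth an amount proportional to the variance that it explains, within the factors in (7). The lower bound of [1] is thus exact for a large class of dependent noises. For noise that does not depend on the input, Theorem 2 characterizes all the cases of equality and limits their dependence to 1.21 bits.

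The largest INR up to which all side information with $E[S|Z]=0$ is worthless lies between 1/3 and 1, and its exact value remains open. Fading gains and input-dependent noise, which [1] also allows, are not treated here.
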